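# Bernoulli bandits with covariates: the long horizon limit

Claude

*Autonomous unpublished manuscript*

AMS subject classifications. Primary 62L05; Secondary 62L15, 62C10.

Keywords and phrases: Sequential allocation, one-armed bandits, logistic model, value of information, rejection sampling.

## SUMMARY

Each of $n$ subjects receives either a known or an unknown treatment, and the log odds of success is the sum of a treatment effect and an observed covariate. Under mild conditions we determine the limit of the Bayes optimal strategy as $n\to\infty$. It is the optimal strategy of a problem with no horizon and no discounting, in which each observation earns a rebate equal to its Kullback–Leibler information times an explicit price. Although the regret is unbounded, the value of any finite set of observations is found with error $o(1)$. For the usual priors, all but a bounded number of the subjects who receive an inferior new treatment are among the healthiest. This reverses the break-even rule conjectured by Clayton (1987), and the excess regret of every rule of that form tends to infinity. His conjectures on an index for the known arm and on monotonicity in the prior are also disproved.

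## 1. Introduction

When a clinical trial is run as a bandit, some subjects receive a doubtful treatment so that later subjects can profit from what is learned. If the subjects are alike, as in Bradt, Johnson and Karlin (1956), the only question is how many should do so. If they differ in prognosis, one must also ask which ones. Clayton (1987; see also 1989) formulated this question for Bernoulli responses. We answer it here for long trials.

The model is as follows. Let $F(u)=e^u/(1+e^u)$ and $w=F'=F(1-F)$. The $n$ subjects arrive in turn, with independent covariates having a known distribution $G$. A subject with covariate $s$ succeeds with probability
$$\rho(\alpha,s)=F(\alpha+s)\ \text{ on arm 1},\qquad \lambda(s)=F(c+s)\ \text{ on arm 2}.$$
Thus large $s$ means good health. The constant $c$ is known, and $\alpha$ has prior distribution $R$. A strategy chooses each arm from the past and the current covariate, and is optimal if it maximizes the expected number of successes. Only arm 1 is informative, and we reserve the word "pull" for it. A history $h$ lists the covariates and responses of the pulls made so far, and $hR$ is the resulting posterior.

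We assume throughout that $G$ has compact support $\mathcal S$, with extreme points $s_-\le s_+$, that $R$ has no atoms, and that $0<R(c,\infty)<1$. Put
$$b=\inf\{u>c:R(c,u)>0\}.$$
If $R$ has a positive density near $c$, then $b=c$.

Let $d(\alpha,s)=\lambda(s)-\rho(\alpha,s)$. Compared with the better arm, arm 1 loses $d^+(\alpha,s)$ and arm 2 loses $d^-(\alpha,s)$. A distribution written in place of $\alpha$ denotes integration, so that $d^+(Q,s)=\int d^+(\alpha,s)\,dQ(\alpha)$. The regret $r_n(Q)$ is the least expected total loss in $n$ stages under the prior $Q$.

If data $Z$ are seen beforehand, $r_n(Q|Z)$ denotes the expectation of $r_n$ at the posterior, and we use the same notation for other functions of $Q$. Regret is nondecreasing in $n$ and is never increased by more data. With $X_s$ denoting one response on arm 1 at covariate $s$, we have $r_0=0$ and
$$r_n(Q)=\int\min\{d^+(Q,s)+r_{n-1}(Q|X_s),\ d^-(Q,s)+r_{n-1}(Q)\}\,dG(s).\tag{1.1}$$
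The optimal arm is determined by the sign of the advantage of arm 1,
$$\Delta_n(s,Q)=-d(Q,s)+r_{n-1}(Q)-r_{n-1}(Q|X_s),\tag{1.2}$$
which is defined for all real $s$.

Clayton observed that (1.1) is not a stopping problem and that its state space is in general infinite dimensional. For $n=1$ he proved that arm 1 is optimal for covariates below a break-even value, and he conjectured the same for all $n$. On this view the sickest subjects should be the ones to try the new treatment.

To describe what happens for large $n$, let $K(\alpha,s)$ be the Kullback–Leibler divergence $E_\alpha\log(dP_\alpha/dP_b)$ for the response $X_s$. Define the *price* of information and the *net loss* of a pull by
$$p(\alpha)=\min_{t\in\mathcal S}\frac{d(\alpha,t)}{K(\alpha,t)}\quad(\alpha<c),\qquad \ell(\alpha,s)=d^+(\alpha,s)-p(\alpha)K(\alpha,s),\tag{1.3}$$
with $p(\alpha)=0$ for $\alpha\ge c$. The net loss of arm 2 is still $d^-$. These functions are the same for $R$ and for all its posteriors.

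Let $U_n$ solve (1.1) with $\ell$ in place of $d^+$. Since $\ell\ge0$ on $\mathcal S$, $U_n$ increases to a limit $U$. Our main result is that, whenever $U(R)<\infty$, the function $\Delta_n(s,R)$ converges to
$$\Delta_\infty(s,R)=\int\big[\rho(\alpha,s)-\lambda(s)+p(\alpha)K(\alpha,s)\big]\,dR(\alpha)+U(R)-U(R|X_s).\tag{1.4}$$
A pull thus brings an immediate gain, a saving in later experimentation, and help in choosing later subjects. The condition $U(R)<\infty$ holds, for example, if $R$ has a bounded density that is positive near $c$, and $G$ has either finite support or a density bounded away from zero near $s_+$.

Most earlier work on covariates approximates the optimal performance rather than the optimal strategy. Woodroofe (1979) and Sarkar (1991) show that the myopic rule is asymptotically optimal in models where the better arm varies with the covariate. Goldenshluger and Zeevi (2009) give minimax rates for such models. Here the same arm is better for everyone, and information must be paid for.

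The price in (1.3) is the constant in the logarithmic regret bounds of Lai and Robbins (1985) and Graves and Lai (1997). Hao, Lattimore and Szepesvári (2020) attain such bounds with covariates, and Van Parys and Golrezaei (2020) use their dual form. In related models, Baek and Farias (2021) show that rules attaining the bound confine all but $o(\log n)$ of their exploration to the cheapest group of subjects. Without covariates, Lai (1987) finds the leading term of the Bayes regret, which is of order $(\log n)^2$ for smooth priors. These results do not determine (1.2), which is a bounded difference of two unbounded quantities.

Closer in spirit are Kelly (1981), who found the limiting optimal rule for Bernoulli bandits without covariates as the discount factor tends to one, and the work of Keener (1980, 1984) and Lalley and Lorden (1986) on the design of sequential tests with finitely many states of nature. From the latter work we take the ideas of an auxiliary control problem and a renewal analysis near the stopping boundary. Our proof does not expand $r_n$. It compares two optimal players directly, by letting each manufacture the other's data.

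In Section 2 we show that extra data are worth at least their price. In Section 3 we deduce (1.4) and describe who receives the inferior treatment over the whole trial. Section 4 treats Clayton's other conjectures.

## 2. The price of information

For $\alpha<c$ put $\kappa(\alpha,s)=K(\alpha,s)/d(\alpha,s)$. Call $t\in\mathcal S$ *efficient* for $\alpha$ if it maximizes $\kappa(\alpha,\cdot)$ over $\mathcal S$, or equivalently if $\ell(\alpha,t)=0$.

**Lemma 2.1:** Let $\alpha<c$. Only $s_-$ and $s_+$ can be efficient. If $b=c$, then $\kappa(\alpha,s)$ is strictly increasing in $s$, so that only $s_+$ is efficient, and
$$\ell(\alpha,s)\le2\min\{1,(c-\alpha)^2\}\,(s_+-s)\qquad(s\le s_+).\tag{2.1}$$

**Proof:** We have
$$d(\alpha,s)=\int_\alpha^c w(u+s)\,du,\qquad K(\alpha,s)=\int_\alpha^b(b-u)\,w(u+s)\,du,\tag{2.2}$$
and also $w'=w(1-2F)$ and $w''=w(1-6F+6F^2)$.

Suppose $b=c$. Let $D$ have density proportional to $w(c+s-x)$ on $0\le x\le c-\alpha$. Then $\kappa=ED$ and $\partial_s\kappa=\operatorname{Cov}(D,\,1-2F(c+s-D))$. The second variable is a strictly increasing function of $D$, with slope at most $1/2$ and absolute value at most 1. Hence
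$$0<\partial_s\kappa\le\kappa\min\{2,(c-\alpha)/2\}.$$
Now (2.1) follows from $\ell=d\,[1-\kappa(\alpha,s)/\kappa(\alpha,s_+)]$ and $d\le\min\{1,(c-\alpha)/4\}$.

Suppose $b>c$, and let $s$ be a critical point of $\kappa$. Put $H(u)=b-u-\kappa(\alpha,s)1_{\{u<c\}}$ on $[\alpha,b]$. With $w$ and $F$ evaluated at $u+s$, we have $\int Hw=\int HwF=0$. The function $H$ is negative on an interval $(u_0,c)$ and positive almost everywhere else. Therefore
$$d\cdot\partial_s^2\kappa=\int Hw''=6\int Hw\,[F-F(u_0+s)]\,[F-F(c+s)]>0,$$
and $\kappa$ has no interior maximum. ////

Let $\Lambda_t$ be the likelihood ratio of $b$ to $\alpha$ given by $X_t$. For $\alpha<c$,
$$E_\alpha\Lambda_t=1,\qquad E_\alpha\log\Lambda_t=-K(\alpha,t),\qquad \Lambda_t\ge e^{\alpha-b}.$$
Call $\alpha<c$ *regular* if it is in the support of $R$ and, for $t=s_-$ and $t=s_+$, the two values of $\log\Lambda_t$ have an irrational ratio. The ratio of the success value to the failure value is analytic in $\alpha$ and is unbounded as $\alpha\to-\infty$. It is therefore rational only countably often, and $R$-almost every $\alpha<c$ is regular.

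For a history $h$ of $N(h)$ pulls, with covariates $t_i\in\mathcal S$ and responses $x_i$, put $M(u,h)=\sum_i[x_i-\rho(u,t_i)]$. Write $M_k(u)$ for its value after the $k$th pull. By Hoeffding's lemma, $\exp\{\beta M_k(u)-k\beta^2/8\}$ is a supermartingale under $P_u$, for every real $\beta$ and every strategy. Hence, for $x>0$ and either sign,
$$P_u\{\text{the $k$th pull is made and }\pm M_k(u)\ge x\}\le e^{-2x^2/k}.\tag{2.3}$$

**Definition 2.1:** Distributions $Q_n$ *settle at* $\alpha$ if $dQ_n\propto f\,d(h_nR)$, where $f$ is a fixed positive bounded continuous function, $N(h_n)\to\infty$, and $M(\alpha,h_n)/N(h_n)\to0$. ////

Put $g(u)=\int d^-(u,s)\,dG(s)$. Using arm 2 for $m$ stages loses $mg(Q)$, so $r_m(Q)\le mg(Q)$.

**Lemma 2.2:** Let $Q_n$ settle at a point $\alpha$ of the support of $R$. Then $Q_n$ converges weakly to the point mass at $\alpha$. If $\alpha<c$, then $g\,dQ_n/g(Q_n)$ converges weakly to the point mass at $b$, and there is an $a\in(\alpha,b)$, not depending on the sequence, such that $Q_n[a,\infty)\le g(Q_n)^{3/4}$ for large $n$.

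**Proof:** Let $L_n$ be the likelihood of $h_n$, let $N=N(h_n)$, and put $k(u,t)=\int_\alpha^u(u-z)w(z+t)\,dz$. Then
$$N^{-1}\log\frac{L_n(\alpha)}{L_n(u)}=N^{-1}\sum_i k(u,t_i)-(u-\alpha)\frac{M(\alpha,h_n)}N .$$
If $\alpha<c$, choose $a\in(\alpha,b)$ with $k(a,t)\ge\frac45k(b,t)$ for all $t\in\mathcal S$.

It suffices to argue along a subsequence on which the empirical distributions of the $t_i$ converge. The convex functions in the display then converge locally uniformly to a strictly convex function $k$ with minimum $k(\alpha)=0$. By convexity, their infima over any closed half-line also converge. Since $\alpha$ is in the support of $R$, a closed half-line $H$ with endpoint $u$ and not containing $\alpha$ satisfies
$$\limsup N^{-1}\log Q_n(H)\le-k(u).$$
Since $b$ is the least point of the support of $gf\,dR$, we also have $N^{-1}\log g(Q_n)\to-k(b)$ when $\alpha<c$. All three assertions follow. ////

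In particular, let $\alpha<c$, and update $Q_n$ to $Q_n'$ by an outcome whose probability under $u$ converges uniformly to a positive continuous function $f_0(u)$. Then
$$g(Q_n')/g(Q_n)\to f_0(b)/f_0(\alpha).\tag{2.4}$$

We next consider the period in which arm 1 is about to be abandoned. Fix $\alpha<c$ in the support of $R$. For functions $\psi$ on $[0,\infty)$, define
$$\mathcal T\psi(y)=\min\Big\{y,\ \inf_{t\in\mathcal S}\big[d(\alpha,t)+E_\alpha\psi(y\Lambda_t)\big]\Big\}.$$
Put $\theta=\max_{t\in\mathcal S}E_\alpha\Lambda_t^{1/2}<1$. For $A\ge0$,
$$\psi_1\le\psi_2+A\sqrt y\quad\text{implies}\quad\mathcal T\psi_1\le\mathcal T\psi_2+\theta A\sqrt y.\tag{2.5}$$
The functions $\varphi_k=\mathcal T^k0$ are nondecreasing, concave and 1-Lipschitz. Since $\varphi_1\le\min\{y,1\}$, we have $0\le\varphi_{k+1}-\varphi_k\le\theta^k\sqrt y$. Their limit $\varphi$ satisfies $\varphi=\mathcal T\varphi$ and $\varphi(y)\le\sqrt y/(1-\theta)$.

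**Lemma 2.3:** If $Q_n$ settles at $\alpha$ and $m_ng(Q_n)\to y<\infty$, then $r_{m_n}(Q_n)\to\varphi(y)$.

**Proof:** We show by induction on $k$ that, for a constant $A$ and all such sequences, every limit point of $r_{m_n}(Q_n)$ lies in
$$[\varphi_k(y),\ \varphi_k(y)+A\theta^k\sqrt y\,].\tag{2.6}$$
This is clear if $y=0$. Let $y>0$, so that $m=m_n\to\infty$.

For $k=0$, take $a$ from Lemma 2.2. Put $\eta=\min_{t\in\mathcal S}[\rho(b,t)-\rho(a,t)]$ and $B=(\log^+y)/(4\eta)$. Pull at every stage until
$$M_j(b)\le-\min\{B+\eta j/2,\ m^{2/3}\},$$
and use arm 2 thereafter. Let $\nu\le m$ be the number of pulls and $u$ the true parameter. Since $R(c,b)=0$, there are three cases.

(a) If $u\le\min\{a,c\}$, then $-B-1-\eta E_u\nu/2\le E_uM_\nu(b)\le-\eta E_u\nu$. The expected loss is at most $E_u\nu\le2(B+1)/\eta$.

(b) If $a<u\le c$, the expected loss is at most $-E_uM_\nu(b)\le m^{2/3}+1$. By Lemma 2.2 this case contributes $O(m^{-1/12})$ to the regret.

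(c) If $u\ge b$, then $M_j(b)\ge M_j(u)$. Apply the maximal inequality to the supermartingales with $\beta=-4\eta$ and $\beta=-4m^{-1/3}$. The expected loss is at most $mg(u)\big(e^{-4\eta B}+e^{-2m^{1/3}}\big)$.

Thus $\limsup r_{m_n}(Q_n)\le\min\{y,\ 1+2(B+1)/\eta\}\le A\sqrt y$ for a suitable $A$.

Assume (2.6) for $k$, and write $D_j(Q,t)=d^+(Q,t)+r_j(Q|X_t)$. Let $t_n\to t$ in $\mathcal S$ and $j_ng(Q_n)\to y'$. Adding one response preserves settling. By (2.4) and the induction hypothesis, the limit points of $D_{j_n}(Q_n,t_n)$ lie between
$$d(\alpha,t)+E_\alpha\varphi_k(y'\Lambda_t)\quad\text{and}\quad d(\alpha,t)+E_\alpha\varphi_k(y'\Lambda_t)+A\theta^{k+1}\sqrt{y'}.\tag{2.7}$$

For the upper bound, wait for a covariate in a neighborhood $\Gamma$ of $t$ in $\mathcal S$, pull, and continue optimally. This gives
$$r_m(Q)\le g(Q)/G(\Gamma)+\sup_{t'\in\Gamma}D_m(Q,t').$$
Let $\Gamma$ shrink to $t$ so slowly that the first term tends to zero. Since $t$ is arbitrary and $r_m(Q)\le mg(Q)$, (2.7) gives the upper bound for $k+1$.

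For the lower bound, (1.1) and $d^-(Q,s)\le Q(c,\infty)$ give
$$r_m(Q)\ge g(Q)+\min\Big\{r_{m-1}(Q),\ \inf_tD_{m-1}(Q,t)-Q(c,\infty)\Big\}.$$
Iterating,
$$r_m(Q)\ge\min\Big\{mg(Q),\ \inf_{j<m,\ t\in\mathcal S}\big[(m-j)g(Q)+D_j(Q,t)\big]-Q(c,\infty)\Big\}.$$
Here $Q_n(c,\infty)\to0$. Take nearly minimizing $j_n,t_n$ and pass to a subsequence to which (2.7) applies. The bracket has lower limit at least
$$y-y'+d(\alpha,t)+E_\alpha\varphi_k(y'\Lambda_t)\ge d(\alpha,t)+E_\alpha\varphi_k(y\Lambda_t),$$
because $\varphi_k$ is 1-Lipschitz and $E_\alpha\Lambda_t=1$. This completes the induction. ////

The next proof uses the following form of the renewal theorem (Siegmund, 1985, Chapter VIII). For a nonarithmetic random walk with finite positive drift, the overshoot of a level converges in distribution as the level tends to infinity, and the support of the limit contains zero.

**Lemma 2.4:** If $\alpha$ is regular, $\varphi(y)-p(\alpha)\log y$ has a finite limit as $y\to\infty$.

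**Proof:** Write $p=p(\alpha)$, $v(x)=\varphi(e^x)-px$ and $v_0=\min_x(e^x-px)$. The function $\psi(y)=(v_0+p\log y)^+$ is at most $y$, and at most a multiple of $\sqrt y$. Since $d\ge pK$ on $\mathcal S$, we have $\psi\le\mathcal T\psi$. By (2.5), $\psi\le\lim\mathcal T^k\psi=\varphi$. Thus $v\ge v_0$.

For an efficient $t$, the equation $\varphi=\mathcal T\varphi$ gives $v(x)\le E_\alpha v(x+\log\Lambda_t)$. Let $x_k$ be the random walk from $x$ with steps $\log\Lambda_t$. It has negative drift, and it is nonarithmetic by Lemma 2.1 and regularity. Fix $z\ge0$ and let $\nu$ be the first $k$ with $x_k\le z$. Since
$$E[v(x_k);\nu>k]\le e^{x/2}\theta^k/(1-\theta),$$
optional stopping yields $v(x)\le Ev(x_\nu)$. The overshoots are bounded. With $H$ denoting their limiting distribution,
$$\bar v:=\limsup_{x\to\infty}v(x)\le\int v(z-u)\,dH(u)\qquad\text{for all }z\ge0.\tag{2.8}$$

Hence $v$ is bounded on $[0,\infty)$. Concavity gives $y\varphi'(y)\le2[\varphi(y)-\varphi(y/2)]$, so $v$ is Lipschitz on $[1,\infty)$. Suppose $v(z_j)\le\bar v-\epsilon$ along some $z_j\to\infty$. Then $v(z_j-u)\le\bar v-\epsilon/2$ for $u$ in a fixed neighborhood of zero, which has positive $H$-measure. For large $j$ this contradicts (2.8). ////

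Let $N_T$ be the number of pulls in the first $T$ stages.

**Lemma 2.5:** We have $r_n(R)=o(n)$. For each $k$ there is a $\gamma_k>0$ such that $d^-(hR,s)\ge\gamma_k$ whenever $N(h)\le k$ and $s\in\mathcal S$. Consequently, under any strategy, the expected loss on arm 2 in the first $T$ stages is at least
$$\gamma_k(T-k)P(N_T\le k).\tag{2.9}$$

**Proof:** Pull until $M_j(c)\le-n^{2/3}$. As in (b) and (c) above, the expected loss is at most $n^{2/3}+1+ne^{-2n^{1/3}}$. Since $F\ge w$ and $1-F\ge w$, we may take
$$\gamma_k=\int\min_{t\in\mathcal S}d^-(u,t)\,\Big[\min_{t\in\mathcal S}w(u+t)\Big]^k\,dR(u).\qquad ////$$

**Definition 2.2:** An *experiment* is a random element $Y$ of a standard Borel space whose laws $P_\alpha$ are mutually absolutely continuous, with $P_\alpha(Y\in A)$ continuous in $\alpha$ for each $A$. Given $\alpha$, it is independent of the bandit still to be played. We write
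$$K(\alpha,Y)=E_\alpha\log\frac{dP_\alpha}{dP_b}(Y),\qquad I(Y)=\int_{\alpha<c}p(\alpha)K(\alpha,Y)\,dR(\alpha).\qquad ////$$

The record of a strategy, up to a stopping time that is almost surely finite under every $\alpha$, is an experiment by Scheffé's lemma. If the number of pulls in such a record $Y$ has finite mean, then $K(\alpha,Y)$ is the expected sum of $K(\alpha,t_i)$ over the pulls. Hence
$$E_\alpha(\text{loss})=E_\alpha(\text{net loss})+p(\alpha)K(\alpha,Y).\tag{2.10}$$

**Theorem 2.1:** Let $Y$ be an experiment and $V$ a function of $Y$ with finitely many values.

(i) If $Q_n$ settles at a regular $\alpha$ and $m_ng(Q_n)\to\infty$, then
$$\liminf\,[r_{m_n}(Q_n|V)-r_{m_n}(Q_n|Y)]\ge p(\alpha)[K(\alpha,Y)-K(\alpha,V)].$$

(ii) For the fixed prior $R$,
$$\liminf\,[r_n(R|V)-r_n(R|Y)]\ge\int_{\alpha<c}p(\alpha)[K(\alpha,Y)-K(\alpha,V)]\,dR(\alpha).$$

**Proof:** Conditioning on a possible value of $V$ multiplies the prior by a positive bounded continuous function. This preserves the hypotheses and leaves $b$ and $p$ unchanged. By the chain rule for $K$, we may therefore assume that $V$ is constant. Along an increasing sequence of finite partitions generating the $\sigma$-field of $Y$, the divergences increase to $K(\alpha,Y)$. So we may also assume that $Y$ has finitely many values.

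Put $J_m(Q)=r_m(Q)-r_m(Q|Y)\ge0$. Run an optimal strategy that does not use $Y$, and let $Q^i$ be its posterior after stage $i$. A player who has seen $Y$ can follow this strategy up to any stopping time $\sigma\le m$, and use $Y$ only then. Therefore
$$J_m(Q)\ge E\,J_{m-\sigma}(Q^\sigma).\tag{2.11}$$

To prove (i), start from $Q_n$ and put $y_i=(m_n-i)g(Q^i)$. Fix $z>0$, and let $\sigma$ be the first $i$ with $y_i\le z$. For large $n$, $1\le\sigma\le m_n$. Suppose the true parameter is $u$, and $h_n$ is extended by $k$ pulls $h'$. Then
$$|M(\alpha,h_nh')|\le|M(\alpha,h_n)|+|M(u,h')|+k|u-\alpha|.$$
By (2.3) and Lemma 2.2, there are $\epsilon_n\to0$ and events of probability tending to one on which every extension that occurs has $|M(\alpha,\cdot)|/N\le\epsilon_n$.

Choose an arbitrary outcome from each of these events. Then $Q^{\sigma-1}$ and $Q^\sigma$ settle at $\alpha$. Since $y_{\sigma-1}>z$ and $g(Q^{\sigma-1})\to0$, we have $m_n-\sigma\to\infty$. By (2.4), every limit point $y$ of $y_\sigma$ lies in $[ze^{\alpha-b},z]$. Along the corresponding subsequence, Lemma 2.3 and (2.4) give
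$$J_{m_n-\sigma}(Q^\sigma)\to\varphi(y)-E_\alpha\varphi(y\Lambda_Y),$$
where $\Lambda_Y$ is the likelihood ratio of $b$ to $\alpha$ given by $Y$. By Lemma 2.4, the right side tends to $p(\alpha)K(\alpha,Y)$ as $y\to\infty$. Part (i) follows from (2.11) and $J\ge0$ on letting $z\to\infty$.

To prove (ii), choose $k_n\to\infty$ so slowly that $k_n\le n/4$ and $n\gamma_{k_n}/(1+r_n(R))\to\infty$. Let $\sigma$ be the stage of the $k_n$th pull or $\lfloor n/2\rfloor$, whichever is earlier. By (2.9), $P(N_\sigma=k_n)\to1$. Any subsequence therefore has a further subsequence along which $P_\alpha(N_\sigma=k_n)\to1$ for almost every $\alpha$.

For such an $\alpha$, (2.3) shows that $|M_{k_n}(\alpha)|\le k_n^{2/3}$ also holds with probability tending to one. On these events the posteriors settle at $\alpha$, and $(n-\sigma)g(Q^\sigma)\ge n\gamma_{k_n}/2\to\infty$. If $\alpha$ is regular, (i) gives
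$$\liminf E_\alpha J_{n-\sigma}(Q^\sigma)\ge p(\alpha)K(\alpha,Y).$$
Now apply (2.11) and Fatou's lemma. ////

## 3. The function $\Delta_\infty$

Theorem 2.1 is a lower bound only. It will yield an exact limit because responses at one covariate can be converted into responses at another. The device is von Neumann's (1951) rejection method, used here as a simple Bernoulli factory in the sense of Keane and O'Brien (1994). For real $s$, put $C_s=\max_{t\in\mathcal S}e^{|s-t|}$.

**Lemma 3.1:** Suppose a strategy makes infinitely many pulls almost surely. Without knowing $\alpha$, one can produce from its pulls a variable with the law of $X_s$, using at most $C_s$ pulls on average. Moreover, the functions $\Delta_n(\cdot,Q)$ are bounded and Lipschitz on bounded intervals, uniformly in $n$ and $Q$.

**Proof:** Accept a response $x$ observed at covariate $t$ with probability
$$\exp\{(s-t)x-(s-t)^+\}\ge e^{-|s-t|},$$
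and report the first accepted response. Given the past and $t$, the odds of an accepted success to an accepted failure are $e^{\alpha+t}e^{s-t}=e^{\alpha+s}$. This proves the first assertion. Each pull loses at most 1, so
$$0\le r_m(Q)-r_m(Q|X_s)\le C_s.$$

A player who holds $X_{s'}$ can submit it for acceptance first. It is rejected with probability at most $|s-s'|$, and only then are pulls needed. Hence $r_m(Q|X_{s'})\le r_m(Q|X_s)+C_s|s-s'|$. Now use (1.2). ////

By monotone convergence,
$$U(Q)=\int\min\{\ell(Q,s)+U(Q|X_s),\ d^-(Q,s)+U(Q)\}\,dG(s).\tag{3.1}$$
Also $U(Q|Z)\le U(Q)$, since this holds for each $U_n$. So if $U(R)<\infty$, then $U$ remains finite after any finite set of responses.

Call the strategy that takes the minimizing arm in (3.1) the *priced strategy*. It pulls when $\Delta_\infty\ge0$. Iterating (3.1) shows that its expected total net loss is at most $U(R)$, and by the definition of $U$ no strategy does better. By (2.9) it makes infinitely many pulls with probability one. This is true under every single $\alpha$, because the $P_\alpha$ are mutually absolutely continuous on the event of exactly $k$ pulls.

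A *pilot* is a finite, possibly empty, list of responses on arm 1 at fixed real covariates, independent given $\alpha$. By (2.2), $K(\alpha,s)\le e^{|s-t|}K(\alpha,t)$, so $I(Z)<\infty$ for every pilot $Z$. Put
$$\Theta_n(Z)=r_n(R|Z)+I(Z)-U(R|Z).$$
For a strategy $\tau$, let $r(\tau)$ be its expected total loss and $U_T(\tau)$ its expected net loss in the first $T$ stages.

**Lemma 3.2:** Suppose $U(R)<\infty$. Let $Z$ and $Z'$ be pilots, and let $\tau_n$ be any strategy for horizon $n$ that may use $Z'$. For every $T$,
$$\liminf_{n\to\infty}\,[r(\tau_n)+I(Z')-U_T(\tau_n)-\Theta_n(Z)]\ge0.$$

**Proof:** Fix $\mathbf s=(s_1,\dots,s_T)\in\mathcal S^T$. Let a player who holds $Z$ follow the priced strategy for the resulting posterior. By repeated use of Lemma 3.1, the player converts the pulls into a copy of $Z'$ and responses $X_{s_1},\dots,X_{s_T}$. Each has the right law conditionally on all that precedes it, so they are independent given $\alpha$.

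This takes at least $T$ stages, and the mean number of pulls is bounded uniformly in $\alpha$ and $\mathbf s$. Let $Y_{\mathbf s}$ be the complete record, including $Z$ and the acceptances. By (2.10), the expected loss in producing it is at most $U(R|Z)+I(Y_{\mathbf s})-I(Z)$.

The player then continues optimally for at most $n-T$ stages. If the horizon arrives before $Y_{\mathbf s}$ is complete, the loss is only smaller. Hence
$$\Theta_n(Z)\le I(Y_{\mathbf s})+r_{n-T}(R|Y_{\mathbf s}).\tag{3.2}$$

Now feed the copy of $Z'$, the covariates $\mathbf s$ and the manufactured responses to $\tau_n$. Let $V_{n,\mathbf s}$ consist of the copy of $Z'$ and the responses that $\tau_n$ chooses to see. It has the law of the data held by $\tau_n$ after $T$ stages with covariates $\mathbf s$. By (2.10),
$$r(\tau_n)+I(Z')-U_T(\tau_n)\ge\int\big[I(V_{n,\mathbf s})+r_{n-T}(R|V_{n,\mathbf s})\big]\,dG^T(\mathbf s).\tag{3.3}$$
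If $\tau_n$ is randomized, we condition on its random seed along with $\mathbf s$.

For fixed $\mathbf s$, the variable $V_{n,\mathbf s}$ ranges over finitely many finite-valued functions of $Y_{\mathbf s}$ as $n$ varies. By Theorem 2.1(ii), the integrand in (3.3) minus the right side of (3.2) has nonnegative lower limit. This difference is at least $-I(Y_{\mathbf s})$, which is bounded in $\mathbf s$. Fatou's lemma completes the proof. ////

We can now prove the main result.

**Theorem 3.1:** Suppose $U(R)<\infty$. For every pilot $Z$,
$$\lim_{n\to\infty}[r_n(R)-r_n(R|Z)]=I(Z)+U(R)-U(R|Z).\tag{3.4}$$
For every history $h$, $\Delta_n(s,hR)\to\Delta_\infty(s,hR)$ uniformly for $s$ in bounded sets. In particular, wherever $\Delta_\infty(s,hR)\ne0$, the arm chosen by the priced strategy is uniquely optimal for all large horizons.

**Proof:** In Lemma 3.2 take $\tau_n$ optimal given $Z'$. Then $r(\tau_n)=r_n(R|Z')$ and $U_T(\tau_n)\ge U_T(R|Z')$. Letting $T\to\infty$ gives
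$$\liminf\,[\Theta_n(Z')-\Theta_n(Z)]\ge0.$$
The roles of $Z$ and $Z'$ can be exchanged, so the difference tends to zero. With $Z'$ empty this is (3.4). For the second assertion, apply (3.4) to $hR$ with $Z=X_s$ and use (1.2). Uniformity follows from Lemma 3.1. ////

**Corollary 3.1:** Suppose $U(R)<\infty$. For each $T$, following the priced strategy for $T$ stages and then continuing optimally has expected loss $r_n(R)+o(1)$.

**Proof:** The excess is the expected sum of $|\Delta_{n-i+1}|$ over those stages $i\le T$ at which the arm chosen is not optimal. At such a stage $|\Delta_{n-i+1}|\le|\Delta_{n-i+1}-\Delta_\infty|$. Use Theorem 3.1 and bounded convergence. ////

The hypothesis $U(R)<\infty$ is mild because, by (2.1), the net loss of a pull is of second order in $c-\alpha$.

**Proposition 3.1:** Suppose that $b=c$, that $\int\log^+(1/|\alpha-c|)\,dR<\infty$, and that $G[s_+-\epsilon,s_+]\ge\gamma\epsilon^q$ for some $\gamma,q>0$ and all $\epsilon\in(0,1]$. Then $U(R)<\infty$.

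**Proof:** Pull for the first subject. Call $k$ *discouraging* if $M_k(c)<-\sqrt{(q+1)k\log k}$. After the $k$th pull, if $k$ is discouraging, use arm 2 until a covariate of at least $s_+-k^{-2}$ arrives, and then pull. Otherwise pull for the next subject.

If $\alpha>c$, then $k$ is discouraging with probability at most $k^{-2q-2}$, by (2.3). The mean wait is at most $k^{2q}/\gamma$. The expected net loss is therefore at most $\gamma^{-1}\sum k^{-2}$.

If $\alpha<c$, put $\delta=\min\{1,c-\alpha\}$. Then $d(\alpha,t)\ge\eta\delta$ on $\mathcal S$ for a constant $\eta>0$. Once $\sqrt{(q+1)k\log k}\le\eta\delta k/2$, the probability that $k$ is not discouraging is at most $\exp(-\eta^2\delta^2k/2)$. The expected number of nondiscouraging $k$ is thus $O(\delta^{-2}\log(2/\delta))$. By (2.1) each is followed by a net loss $O(\delta^2)$, while a discouraging $k$ is followed by a net loss of at most $2k^{-2}$. The total is $O(\log(2/\delta))$, which is integrable. ////

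Theorem 3.1 concerns a fixed history. The same method shows who receives the inferior arm over the entire trial.

**Lemma 3.3:** If $Q_n$ settles at a regular $\alpha$, $m_ng(Q_n)\to\infty$ and $s_n\to s$, then $\Delta_{m_n}(s_n,Q_n)\to-\ell(\alpha,s)$.

**Proof:** By Lemma 3.1 we may take $s_n=s$. Write $m=m_n-1$. We must show that $r_m(Q_n)-r_m(Q_n|X_s)\to p(\alpha)K(\alpha,s)$. Theorem 2.1(i) gives the lower bound.

For the upper bound, fix $\eta>0$. The set $\Gamma=\{t\in\mathcal S:\ell(\alpha,t)<\eta\}$ has positive $G$-measure. Pull only at covariates in $\Gamma$ until a copy $V$ of $X_s$ has been produced, and let $Y$ be the record. Each stage ends this phase with probability at least $G(\Gamma)/C_s$. Its expected loss is therefore a bounded continuous function of the true parameter. By Lemma 2.2 and (2.10),
$$r_m(Q_n)\le\eta C_s+p(\alpha)K(\alpha,Y)+r_m(Q_n|Y)+o(1).$$
By Theorem 2.1(i), the right side is at most $\eta C_s+p(\alpha)K(\alpha,s)+r_m(Q_n|X_s)+o(1)$. Let $\eta\to0$. ////

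**Theorem 3.2:** For each $n$ let an optimal strategy be used.

(i) Conditionally on $\{\alpha<c\}$, the number of subjects given arm 1 tends to infinity in probability. For every $\epsilon>0$, the number of them whose covariate is at least $\epsilon$ from every efficient covariate is bounded in probability. If $b=c$, these are the subjects with $s\le s_+-\epsilon$.

(ii) If $U(R)<\infty$, then conditionally on $\{\alpha>c\}$ the number of subjects given arm 2 is bounded in probability.

**Proof:** The first assertion follows from Lemma 2.5 with $T=n$. Call a covariate in $\mathcal S$ *remote* if it is at least $\epsilon$ from every efficient one. By Lemma 3.3 and compactness, each regular $\alpha$ has a number $z_\alpha$ such that arm 2 is uniquely optimal at all remote covariates whenever $m$ stages remain and
$$N(h)\ge z_\alpha,\qquad|M(\alpha,h)|\le N(h)/z_\alpha,\qquad mg(hR)\ge z_\alpha.$$

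Let $\sigma_z$ be the first stage $i$ with $(n-i)g(Q^i)\le z$. For integers $z\ge z_\alpha$, (2.3) gives
$$P_\alpha\{\text{more than $z$ remote pulls by stage }\sigma_z\}\le\sum_{k\ge z}2e^{-2k/z_\alpha^2}.$$
This tends to zero as $z\to\infty$, uniformly in $n$. By dominated convergence, so does the integral of the left side over $\alpha<c$.

After stage $\sigma_z$, the expected loss of an optimal strategy is at most $z$. Each pull loses at least $\min_{t\in\mathcal S}d(\alpha,t)>0$ when $\alpha<c$. By Markov's inequality, for fixed $z$ the number of these later pulls is bounded in probability on $\{\alpha<c\}$. This proves (i).

For (ii), Lemma 3.2 with both pilots empty gives $\limsup_nU_T(\tau_n)\le U(R)$ for every $T$. By (2.9), the stage of the $k$th pull is bounded in probability for each $k$.

Let $\alpha>c$ be in the support of $R$. By Lemma 2.2, $\Delta_m(s,hR)\ge-d(hR,s)>0$ on $\mathcal S$ whenever $N(h)$ is large and $|M(\alpha,h)|/N(h)$ is small. By (2.3), the $P_\alpha$-probability that arm 2 is used after the $k$th pull tends to zero as $k\to\infty$, uniformly in $n$. Dominated convergence completes the proof. ////

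Call a strategy a *break-even rule* if at each stage it pulls exactly for the covariates in some left half-line. The half-line may be open or closed, empty or the whole line, and it may depend on the past and on randomization. This class contains the rules conjectured to be optimal by Clayton and the myopic rule. It also contains every rule that ignores the current covariate, such as Thompson sampling.

**Theorem 3.3:** Suppose that $b=c$, that $U(R)<\infty$, and that $G$ is not degenerate. For any break-even rules $\tau_n$,
$$r(\tau_n)-r_n(R)\to\infty.$$

**Proof:** Suppose the difference is bounded along a subsequence. Along it, Lemma 3.2 gives $\limsup U_T(\tau_n)\le B$, with $B$ independent of $T$.

Choose $s_0\in(s_-,s_+)$. Put $q=G(-\infty,s_0]>0$ and $\ell_0(\alpha)=\min_{s_-\le s\le s_0}\ell(\alpha,s)$. By Lemma 2.1, $0<\ell_0(\alpha)\le1$ for $\alpha<c$. Every left half-line $H$ satisfies $G(H\cap(-\infty,s_0])\ge qG(H)$. Therefore
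$$U_T(\tau_n)\ge qE[\ell_0(\alpha)N_T]\ge qk\,[\ell_0(R)-P(N_T\le k)].$$
By (2.9),
$$B\ge qk\Big[\ell_0(R)-\frac{B}{\gamma_k(T-k)}\Big].$$
Letting $T\to\infty$ and then $k\to\infty$ gives a contradiction. ////

## 4. Additional comments

If $G$ is degenerate at $t$, pulling forever has no net loss. Then $U=0$, and (1.4) is fully explicit:
$$\Delta_\infty(s,R)=d^-(R,s)+\int_{\alpha<c}d(\alpha,s)\Big[\frac{\kappa(\alpha,s)}{\kappa(\alpha,t)}-1\Big]\,dR(\alpha).\tag{4.1}$$
The following examples use (4.1), so their strict inequalities hold for $\Delta_n$ for all large $n$. For each $n$, $\Delta_n$ is continuous in $G$ in total variation. The covariates used can therefore be placed in the support of $G$ by giving them small masses.

Clayton conjectured that there is an index $C_n(s,R)$ such that arm 1 is optimal for $c<C_n$ and arm 2 for $c>C_n$. He also expected, in a model containing the present one, that the set of covariates at which arm 1 is optimal grows when the prior is moved "strongly to the right". Both statements fail.

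**Example 4.1:** Fix $t<s$ and $b$. For $a<c<b$, let $D(a,c)$ be the integrand in (4.1) at $\alpha=a$. By Lemma 2.1 and continuity, $D(a,c)>0$ when $c$ is close to $b$.

Suppose instead that $a$ and $c$ tend to a common point $u<b$. Then
$$\frac{\kappa(a,s)}{\kappa(a,t)}\to\frac{K(u,s)/w(u+s)}{K(u,t)/w(u+t)}<1,$$
by (2.2) and the strict log-concavity of $w$. So $D(a,c)<0$ eventually.

We can therefore choose $a<c_1<c_2<b$ with $D(a,c_1)<0<D(a,c_2)$. Let $R$ spread mass $1-\epsilon$ uniformly on $[a-\epsilon,a]$ and mass $\epsilon$ uniformly on $[b,b+1]$. For small $\epsilon$, $\Delta_\infty(s,R)$ is negative when $c=c_1$ and positive when $c=c_2$. Improving the known arm makes it optimal to switch away from it, so $C_n(s,R)$ does not exist. ////

**Example 4.2:** By the same two facts, we can choose $a_1<a_2<c<b$ with $D(a_1,c)>0>D(a_2,c)$. Let $R$ and $R'$ be mixtures of the uniform distributions on $[a_1-\epsilon,a_1]$, $[a_2-\epsilon,a_2]$ and $[b,b+1]$. Take weights proportional to $(1,\epsilon,\epsilon^3)$ for $R$ and to $(\epsilon,1,\epsilon)$ for $R'$.

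Then $dR'/dR$ is nondecreasing, so $hR'$ is stochastically larger than $hR$ for every $h$. That is, $R'$ is strongly to the right of $R$. Yet for small $\epsilon$,
$$\Delta_\infty(s,R')<0<\Delta_\infty(s,R).\qquad ////$$

Nor can the break-even conjecture be repaired by reversing it or by allowing a fixed number of cutoffs.

**Example 4.3:** We show that $\Delta_n(\cdot,R)$ can change sign arbitrarily often. Take $b=c=0$. For $\alpha<0$ put
$$A(s)=\int_0^1d^-(u,s)\,du,\qquad q_\alpha(s)=\frac{d(\alpha,s)}{A(s)}\Big[1-\frac{\kappa(\alpha,s)}{\kappa(\alpha,\infty)}\Big].$$
As $s\to\infty$, both $A(s)$ and $d(\alpha,s)$ are of exact order $e^{-s}$, so $q_\alpha(s)\to0$. As $\alpha\to-\infty$ with $s$ fixed, (2.2) shows that $\kappa(\alpha,s)$ stays bounded while $\kappa(\alpha,\infty)\ge|\alpha|/2$. Hence $q_\alpha(s)\to q(s):=\lambda(s)/A(s)$, and $q(s)\to\infty$ as $s\to\infty$.

Suppose a finite sum $H=\sum m_jq_{\alpha_j}$, with $m_j>0$, is alternately less than 1 and greater than 1 at points $s_1<\dots<s_{2k}$. We start with $k=0$ and $H=0$. Choose a further point $s_{2k+1}$ at which $H<1$. Choose $m>0$ so small that $H+mq$ satisfies the same strict inequalities. Choose $s_{2k+2}>s_{2k+1}$ with $mq(s_{2k+2})>1$. For sufficiently negative $\alpha$, the sum $H+mq_\alpha$ then alternates at all $2k+2$ points.

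Let $R$ be proportional to Lebesgue measure on $[0,1]$ plus masses $m_j$ spread over short intervals about the $\alpha_j$, and take $t$ large. By (4.1), $\Delta_\infty(s_i,R)$ has the sign of $1-H(s_i)$ for each $i$. ////

The intuition that favors the sickest subjects can be correct when $b>c$, that is, when the new treatment is either worse or substantially better. In Clayton's Figure 1, $\alpha=\pm1$ and $s=\pm1$. With $c=0$ and $b=1$ one finds $\kappa(-1,-1)\approx2.19$ and $\kappa(-1,1)\approx1.88$, so the sicker subject is the efficient one there. By Lemma 2.1 this cannot happen once the prior allows arbitrarily small improvements.

Several questions remain open. We have no rate of convergence in Theorem 3.1, and we do not know whether $\Delta_n$ converges when $U(R)=\infty$, although Theorem 3.2(i) still applies in that case. The arguments do not cover unbounded covariates, an unknown slope, or several unknown arms. For these, the main step would be an analogue of Theorem 2.1.
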